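# The Sampling Effect Is Nearly Low-Rank: Sharp Spectral Bounds for Non-local Data Influence in Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In online reinforcement learning (RL), a training sample affects the final policy through later gradient steps and through the data that later policies collect. Liu et al. (2026) bound the normalized operator norm of the second contribution, the *sampling effect*, by $(eH)^\alpha-1$ after $H$ rounds. Under the same assumptions, we determine the worst case of every singular value of this operator, exactly for the largest and within a factor of two for the others. The result holds for general learning-rate schedules. For their harmonic schedule, the worst-case $r$-th singular value has order $H^{\alpha_0/r}$, where $\alpha_0\le\alpha$ is explicit. Hence only $O(\log H)$ singular values exceed a fixed tolerance, whatever the number of parameters. The proof rests on a determinant inequality for differences of matrix products. We also find the exact worst-case exponent when the gap is measured against the optimization-only operator itself. For sampled minibatches, we prove a dimension-free bound whose exponent depends only on the destabilizing part of the mean sampling term.

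## 1 Introduction

An online RL agent produces its own training data. Deleting one sample therefore changes both the parameters at which later gradients are evaluated and the distribution from which later rollouts are drawn. Data attribution methods designed for fixed datasets (Koh and Liang, 2017; Hara et al., 2019) do not model the second change.

Liu et al. (2026) introduced RL-IF, a first-order influence estimator that tracks both changes, and a cheaper variant, RL-IF-opt, that drops the sampling term. The two estimators propagate a perturbation through matrix products $\mathcal C=C_T\cdots C_{k+1}$ and $\mathcal A=A_T\cdots A_{k+1}$. Suppose that gradients, Hessians and the second moment of the score are bounded by $G$, $\Lambda$ and $L$. Suppose also that round $t$ takes $M$ steps of size $\eta_0/(M(t-k))$, with $\eta_0\Lambda<1$. With $H=T-k$ and $\kappa=G\sqrt L$, their main theorem states that

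$$
\|\mathcal C-\mathcal A\|\le\big((eH)^\alpha-1\big)\prod_{t=k+1}^T\|A_t\|,
\qquad
\alpha=\frac{\eta_0\kappa}{(1-\eta_0\Lambda)^2}.
\tag{1}
$$

However, (1) stops certifying a small gap once $\alpha\log H$ is of order one. Beyond that point it allows the estimators to disagree in every direction of parameter space. It has no matching lower bound, and its normalizer can be much larger than $\|\mathcal A\|$. Liu et al. leave open when the sampling effect becomes dominant.

We address these points by studying all singular values of $\mathcal C-\mathcal A$.

- **A sharp bound on the whole spectrum (Section 3.2).** The worst-case $r$-th normalized singular value has order $H^{\eta_0\kappa/r}$. The case $r=1$ replaces (1) by the exact supremum. The other cases show that the sampling effect has approximate rank $O(\log H)$, which is optimal.
- **The exact exponent of dominance (Section 3.3).** Relative to $\|\mathcal A\|$, the worst-case $r$-th singular value in dimension $d$ has order $H^{\eta_0(\kappa/r+2\Lambda(1-r/d))}$.
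- **A smaller exponent for sampled minibatches (Section 4).** With high probability, and at all horizons at once, $\kappa$ can be replaced by a one-sided spectral quantity of the mean sampling term. This quantity can be $d$ times smaller than $\kappa$, or zero. No lower bound on the batch size is needed.

## 2 Preliminaries

### 2.1 Background

**Online updates.** Round $t$ starts from $\theta_t=\theta_t^{(0)}\in\mathbb R^d$ and performs the steps

$$
\theta_t^{(j)}=\theta_t^{(j-1)}-\eta_t\,\mathbb E_{x\sim\mu_t^{(j)}}\nabla\ell(\theta_t^{(j-1)},x),
\qquad j=1,\dots,M,
$$

ending at $\theta_{t+1}=\theta_t^{(M)}$. In a *population run*, $\mu_t^{(j)}$ is the sampling law $P_t(\cdot\mid\theta_t)$. In a *sampled run*, it is the empirical law of a minibatch. The score is $s_t(x)=\nabla_\theta\log P_t(x\mid\theta_t)$. We call $\eta_t=\eta_0/(M(t-k))$ the *harmonic schedule*.

**The RL-IF operators.** Following Liu et al. (2026), define

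$$
\mathsf H_t^{(j)}=\mathbb E_{\mu_t^{(j)}}\nabla^2\ell(\theta_t^{(j-1)},x),
\qquad
S_t^{(j)}=\mathbb E_{\mu_t^{(j)}}\big[\nabla\ell(\theta_t^{(j-1)},x)\,s_t(x)^\top\big].
$$

The optimization and sampling terms of a step are $A_t^{(j)}=I-\eta_t\mathsf H_t^{(j)}$ and $B_t^{(j)}=-\eta_tS_t^{(j)}$. The operators of a round are

$$
A_t=A_t^{(M)}\cdots A_t^{(1)},
\qquad
C_t=A_t+\sum_{j=1}^MA_t^{(M)}\cdots A_t^{(j+1)}B_t^{(j)}.
$$

Suppose that deleting a sample in round $k$ leaves a first-order perturbation $\Delta$ at the end of that round. For a target $f$, RL-IF-full equals $\nabla f^\top\mathcal C\Delta$ and RL-IF-opt equals $\nabla f^\top\mathcal A\Delta$, with the gradient taken at the final iterate.

**Matrix notation.** Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write

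$$
\|X\|_{(r)}=\sum_{i\le r}\sigma_i(X),\qquad |X|=(X^\top X)^{1/2},\qquad \operatorname{Sym}X=\tfrac12(X+X^\top).
$$

Unless indicated otherwise, sums and products over $t$ run from $k+1$ to $T$.

## 3 Measuring the Sampling Effect in Online RL

We first define the spectrum of the gap and bound it from both sides. We then compare the gap with the optimization-only operator itself. All proofs are in the appendices.

### 3.1 Problem Formulation

The *normalized singular values* of the gap are

$$
\gamma_r=\frac{\sigma_r(\mathcal C-\mathcal A)}{\prod_t\|A_t\|},\qquad r=1,\dots,d.
\tag{2}
$$

Inequality (1) bounds $\gamma_1$. More generally, $\gamma_{r+1}$ is the normalized error that remains after the best rank-$r$ correction to RL-IF-opt.

**Assumption 1.** At every step of the run, $\|\nabla\ell\|\le G$, $\|\nabla^2\ell\|\le\Lambda$ and $\eta_t\Lambda<1$. The $r$ largest eigenvalues of $F_t^{(j)}=\mathbb E_{\mu_t^{(j)}}[s_ts_t^\top]$ sum to at most $L_r$. Here $G,L_r>0$.

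This covers both meanings of a second-moment bound on the score:

- In the *scalar case*, $\mathbb E\|s_t\|^2\le L$ and we take $L_r=L$. The abstract and introduction refer to this case.
- In the weaker *matrix case*, $\mathbb E[s_ts_t^\top]\preceq LI$ and we take $L_r=rL$.

As in the proof of (1), the moment is taken under the measure that defines $B_t^{(j)}$. Section 4 treats sampled runs in which only the population moment is bounded.

For the harmonic schedule, Assumption 1 needs only $\eta_0\Lambda<M$. The condition $\eta_t\Lambda<1$ cannot be relaxed, since otherwise $A_t$ can vanish while $C_t$ does not.

Our bounds use the quantities

$$
w_t=\eta_t\sum_{j=1}^M(1-\eta_t\Lambda)^{-j},
\qquad W=\sum_tw_t,
\qquad \kappa_r=\frac{G\sqrt{L_r}}r,
\qquad \Gamma_r=\prod_t(1+\kappa_rw_t)-1.
$$

Thus $\kappa_r=\kappa/r$ in the scalar case and $\kappa_r=\kappa/\sqrt r$ in the matrix case.

### 3.2 Bounding the Spectrum of the Gap

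The sampling term is an average of outer products of gradients and scores. The assumptions therefore bound the *sum* of its leading singular values, although the proof of (1) uses only the largest. The following inequality carries this extra information through a long product.

> **Proposition 3.1 (Determinant inequality for perturbed products).** Let $A_t\ne0$ and $C_t$ be arbitrary real $d\times d$ matrices, and define $\gamma_i$ by (2). Fix $r\le d$ and suppose that $\|C_t-A_t\|_{(r)}\le r\rho_t\|A_t\|$. Then, for every $c>0$,
>
> $$\prod_{i=1}^r(1+c\gamma_i)^{1/r}\le\prod_t\Big(1+\sqrt{1+c^2}\,\rho_t\Big).\tag{3}$$
>
> With $\Gamma=\prod_t(1+\rho_t)-1$, we also have $\gamma_r\le\min\{2\Gamma,\Gamma+2\}$, and $\gamma_r\le\Gamma(1+O(\Gamma^{2/3}))$ as $\Gamma\to0$. If $r=1$, then $\gamma_1\le\Gamma$.

The bound $\Gamma+2$ comes from a classical volume argument, but it can never show that a singular value is small. Inequality (3) does so, even when other singular values are very large. It leads to our main result.

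> **Theorem 3.2 (Accumulated spectral gap).** Under Assumption 1, for every schedule, horizon and $r\le d$,
>
> $$\gamma_1\le\Gamma_1,\qquad \gamma_r\le\min\{2\Gamma_r,\ \Gamma_r+2\},\qquad \frac1r\sum_{i=1}^r\log(1+\gamma_i)\le\sqrt2\,\kappa_rW.\tag{4}$$
>
> For the harmonic schedule, $W=\eta_0\log H+O(1)$ and $1+\Gamma_r=\Theta(H^{\eta_0\kappa_r})$. If moreover $\eta_0\Lambda<1$, then in the scalar case
>
> $$\Gamma_r\le(eH)^{(1-\eta_0\Lambda)\alpha/r}-1.\tag{5}$$

Taking $r=1$ in (5) already implies (1). The next theorem shows that the first bound in (4) is exact and the second is sharp within a factor of two.

> **Theorem 3.3 (Matching lower bound).** Fix $r\le d$, the constants $G,\Lambda,L_r,M$, and a schedule with $\eta_t\Lambda<1$. For each $0<\kappa'<\kappa_r$, there is a population run with
>
> $$\gamma_1=\dots=\gamma_r=\prod_t(1+\kappa'w_t)-1.$$
>
> Its loss and sampling family do not depend on the round. The loss is smooth and satisfies the bounds $G,\Lambda$ at every parameter. The family is KL-smooth, and its score second-moment matrix has rank at most $r$ and norm at most $L_r/r$ everywhere.

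In both the scalar and matrix cases, we conclude that

$$
\sup\gamma_1=\Gamma_1,\qquad \Gamma_r\le\sup\gamma_r\le2\Gamma_r.
$$

By Proposition 3.1, the ratio $\sup\gamma_r/\Gamma_r$ tends to one as $\Gamma_r\to0$ and as $\Gamma_r\to\infty$. It is not always one: Appendix B.3 gives runs with $\gamma_2-\Gamma_2\to2$. That appendix also gives a policy-gradient bandit with $\gamma_r=\Gamma_r$.

> **Corollary 3.4 (Approximate rank of the sampling effect).** Let $n(\varepsilon)=\#\{r:\gamma_r>\varepsilon\}$. Set $p=1$ in the scalar case and $p=2$ in the matrix case. Then
>
> $$n(\varepsilon)\le\left(\frac{\sqrt2\,\kappa W}{\log(1+\varepsilon)}\right)^p.\tag{6}$$
>
> There is one matrix $Q$ of rank $n(\varepsilon)$ such that, for every target and every sample from round $k$,
>
> $$\big|\text{RL-IF-full}-\text{RL-IF-opt}-\nabla f^\top Q\Delta\big|\le\varepsilon\,\|\nabla f\|\,\|\Delta\|\prod_t\|A_t\|.$$
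>
> For the harmonic schedule, fixed $\varepsilon>0$ and $H\to\infty$, there are runs in sufficiently high dimension with $n(\varepsilon)\ge(1-o(1))\big(\kappa W/\log(1+\varepsilon)\big)^p$.

In the scalar case with harmonic steps, (6) is $O(\log H)$ for every value of $\eta_0\kappa$. Repeating the telescoping proof of (1) in the nuclear norm would give only $O(H^\alpha/\varepsilon)$.

### 3.3 Sampling vs. Optimization Effects over Long Horizons

To decide whether the sampling effect can dominate, we compare the gap with $\|\mathcal A\|$. The worst-case exponent then depends on the curvature as well.

> **Theorem 3.5 (Exact exponent of dominance).** Fix $r\le d$, $M$, $\Lambda\ge0$ and $G,L,\eta_0>0$, with $\eta_0\Lambda<M$. Over all runs with the harmonic schedule that satisfy Assumption 1 in the scalar case,
>
> $$\sup\frac{\sigma_r(\mathcal C-\mathcal A)}{\|\mathcal A\|}=\Theta\Big(H^{\eta_0\left(\kappa/r+2\Lambda(1-r/d)\right)}\Big)\qquad\text{as }H\to\infty.$$
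>
> The implicit constants depend only on the fixed parameters. The lower bound uses population runs whose assumptions hold at every parameter. These runs may depend on $H$.

For $r=1$ and $d\ge2$, the exponent is at least $\eta_0\Lambda$, however small $\kappa>0$ is. A weak sampling term can keep turning the perturbation toward a direction that is about to expand, while expansion and contraction offset each other in $\mathcal A$. A small $\alpha$ in (1) therefore does not bound the growth rate of the gap relative to $\|\mathcal A\|$.

## 4 Extension to Sampled Minibatches

In a sampled run, a population moment bound does not bound each $B_t^{(j)}$. Step-by-step norm bounds also lose cancellation. With one record per step, $\|B_t^{(j)}\|$ can equal $\eta_t\kappa$ throughout the run even when its mean is zero.

Let $\mathbb E_t$ denote expectation given the history before the rollouts of round $t$ are drawn.

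**Assumption 2.** The bounds $G,\Lambda$ hold at every parameter. Given the history, each record in each minibatch of round $t$ has marginal law $P_t(\cdot\mid\theta_t)$, and $\mathbb E_t\|s_t(x)\|^2\le L$. The schedule is deterministic, $\eta_t\Lambda<1$, and $W_2:=\sum_{t>k}w_t^2<\infty$.

The batch size is arbitrary, and records within a round may be dependent or reused. The harmonic schedule has $W_2<\infty$, and so does any schedule restricted to a finite window.

Define the mean sampling term

$$
S_t=\mathbb E_t\big[\nabla\ell(\theta_t,x)s_t(x)^\top\big].
$$

With eigenvalues in decreasing order, set

$$
\nu_{t,r}=\frac1r\sum_{i=1}^r\max\{\lambda_i(-\operatorname{Sym}S_t),0\},
\qquad
N_{T,r}=\sum_tM\eta_t\nu_{t,r}.
$$

> **Theorem 4.1 (Time-uniform gap for sampled runs).** Suppose Assumption 2 holds, and let $0<\delta<1$.
>
> (a) With probability at least $1-\delta$, for all $T>k$ and all $r\le d$,
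>
> $$\gamma_r\le2\Big(\exp\Big[\frac\kappa r\big(W+\sqrt{W_2/\delta}\big)\Big]-1\Big).$$
>
> On the same event, (6) holds with $p=1$ and $W+\sqrt{W_2/\delta}$ in place of $W$.
>
> (b) For each $r\le d$, with probability at least $1-\delta$, for all $T>k$,
>
> $$\gamma_r\le K_\delta\,(1+N_{T,r})\,e^{N_{T,r}},\qquad K_\delta=\exp\big(3+3\kappa\Lambda W_2+11\kappa^2W_2/\delta\big).$$

We always have $\nu_{t,r}\le\|S_t\|_*/r\le\kappa/r$. For the harmonic schedule, part (b) can improve substantially on (1) even at $r=1$.

- Suppose the second-moment matrices of the gradient and the score are at most $(G^2/d)I$ and $(L/d)I$. Cauchy–Schwarz gives $\nu_{t,1}\le\kappa/d$, so $\gamma_1=O(H^{\eta_0\kappa/d}\log H)$.
- If $\operatorname{Sym}S_t\succeq0$ in every round, then $\gamma_1\le K_\delta$ at all horizons.

The upper-bound proofs allow the loss and the function $s_t$ to depend on the past, and they never use that $s_t$ is an exact score. Consider KL-regularized PPO (Schulman et al., 2017) with the action score $s_t=\nabla\log\pi_{\theta_t}$ that Liu et al. use in practice. Then $-S_t=\mathbb E_t[\hat A\,s_ts_t^\top]$, where $\hat A$ is the advantage estimate. Under Assumption 2, the normalized gap can therefore grow without bound only through positive eigenvalues of this advantage-weighted Fisher matrix.

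## 5 Related Work

**Attribution with policy-dependent data.** Hara et al. (2019) trace the influence of a sample through SGD on fixed data. Hu et al. (2025) study attribution within one round of online RL. The closest work is Liu et al. (2026), from which we take the operators, the assumptions and the normalization. Rege (2026) shows that replaying and recollecting future data can give influences of opposite sign, and proves an $O(\eta^2)$ gap for a bandit with small steps. Gould et al. (2026) derive an influence measure with the same two terms and extend it to AdamW. In their experiments, dropping the sampling term hurts accuracy. To our knowledge, none of these works bounds the spectrum of the gap or determines its worst-case growth.

**Perturbed matrix products.** The function $\det(I+|X|)$ is known to be submultiplicative under matrix *addition* (Rotfel'd, 1967; Seiler and Simon, 1975). Proposition 3.1 uses the same function for *products*, where each new error is multiplied by the errors already made. Bounding the growth of $r$-dimensional volumes by partial eigenvalue sums is standard in dynamical systems (Constantin et al., 1985; Muldowney, 1990). That method gives the bound $\Gamma_r+2$ and motivates $\nu_{t,r}$. The construction for Theorem 3.5 adapts the rotation method of Millionshchikov (1969).

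Huang et al. (2020) control random products by separating a predictable factor from a martingale term, with a dimensional factor in their operator-norm bounds. We use the same separation in Theorem 4.1(b). Combined with a determinant potential and the nuclear-norm structure of the sampling term, it gives a dimension-free bound on each singular value.

## 6 Conclusion and Limitations

We determined the worst case of each normalized singular value of the gap between RL-IF-full and RL-IF-opt. With harmonic steps and a scalar moment bound, the sampling effect can grow polynomially in the horizon, but it exceeds a fixed tolerance in only logarithmically many directions. We also found its exact worst-case growth relative to the optimization effect, and a smaller run-dependent exponent for sampled minibatches.

The results have three limitations. First, like (1), they compare two first-order estimators and do not bound the error of either one against retraining. Second, the few exceptional directions may be the ones that matter for a given target, so low rank alone does not justify dropping the sampling term. Third, the explicit constants are for SGD updates, and we report no experiments.

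## A Additional Details on the RL-IF Operators

### A.1 Standard Matrix Facts

We use the following facts (Horn and Johnson, 1991, Chapter 3).

- **(F1)** $\sigma_i(XYZ)\le\|X\|\sigma_i(Y)\|Z\|$ and $|\sigma_i(X+Y)-\sigma_i(X)|\le\|Y\|$.
- **(F2)** $\|X\|_{(r)}=\max\operatorname{tr}(U^\top XV)$, over matrices $U,V$ with $r$ orthonormal columns. In particular, $\|\cdot\|_{(r)}$ is a norm. Also, $|\operatorname{tr}(XY)|\le\|X\|_*\|Y\|$.
- **(F3)** The geometric mean $v_r(X)=\big(\prod_{i\le r}\sigma_i(X)\big)^{1/r}$ satisfies Horn's inequality $v_r(XY)\le v_r(X)v_r(Y)$. Also, $\sigma_r(X)\le v_r(X)\le\|X\|_{(r)}/r$.

### A.2 Factorization of One Round

**Lemma A.1.** Under Assumption 1, $C_t=A_t(I+R_t)$, where

$$
R_t=\sum_{j=1}^M\big(A_t^{(j)}\cdots A_t^{(1)}\big)^{-1}B_t^{(j)}.
\tag{7}
$$

Moreover, $\|R_t\|_{(r)}\le r\kappa_rw_t$.

*Proof.* Each $A_t^{(j)}$ is symmetric with eigenvalues in $[1-\eta_t\Lambda,1+\eta_t\Lambda]$. Hence the $j$-th inverse in (7) exists and has norm at most $(1-\eta_t\Lambda)^{-j}$. Multiplying (7) on the left by $A_t$ gives $C_t-A_t$.

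For $U,V$ as in (F2), Cauchy–Schwarz gives

$$
\operatorname{tr}(U^\top S_t^{(j)}V)
=\mathbb E\langle U^\top\nabla\ell,V^\top s_t\rangle
\le G\sqrt{\operatorname{tr}(V^\top F_t^{(j)}V)}
\le G\sqrt{L_r}.
$$

Thus $\|B_t^{(j)}\|_{(r)}\le\eta_tr\kappa_r$. Summing in (7) and using (F1) proves the bound. ∎

### A.3 Realizing Prescribed Operators

**Lemma A.2.** For $k<t\le T$, let $\mathsf H_t$ be symmetric with $\|\mathsf H_t\|\le\Lambda$, and let $S_t$ be any matrix with $\|S_t\|_*<G\sqrt L$. There is a population run with $\mathsf H_t^{(j)}=\mathsf H_t$ and $S_t^{(j)}=S_t$ for all $j$. Its loss is smooth, its sampling families are KL-smooth, and the bounds $G$, $\Lambda$ and $\mathbb E\|s_t\|^2\le L$ hold at every parameter.

*Proof.* Fix $t$. Using the singular value and spectral decompositions, write

$$
S_t=\|S_t\|_*\sum_ip_iu_iv_i^\top,
\qquad
\mathsf H_t=\sum_{a=1}^d\lambda_az_az_a^\top.
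$$

Here $p_i>0$, $\sum_ip_i=1$, the $u_i,v_i$ are unit vectors, and the $z_a$ are orthonormal. If $S_t=0$, use one arbitrary pair $u_1,v_1$. On records $x=(t,i,\pm)$, define

$$
P_t(x\mid\theta)=\frac{p_i}2\Big(1\pm\tanh(\sqrt L\,v_i^\top\theta)\Big),
\qquad
\ell(\theta,x)=\pm\frac{\|S_t\|_*}{\sqrt L}u_i^\top\theta+\xi^2\sum_a\lambda_a\log\cosh\frac{z_a^\top\theta}{\xi}.
$$

The gradient has norm at most $\|S_t\|_*/\sqrt L+\xi\Lambda\sqrt d$, which is at most $G$ for small $\xi>0$. The Hessian is $\sum_a\lambda_a\operatorname{sech}^2(z_a^\top\theta/\xi)z_az_a^\top$, which has norm at most $\Lambda$.

Since $\log(1\pm\tanh y)=\pm y-\log\cosh y$, the score is $\sqrt L\,v_i\big(\pm1-\tanh(\sqrt L\,v_i^\top\theta)\big)$. Its second-moment matrix is

$$
L\sum_ip_i\operatorname{sech}^2(\sqrt L\,v_i^\top\theta)v_iv_i^\top
\preceq\bar F_t:=L\sum_ip_iv_iv_i^\top,
\tag{8}
$$

and $\operatorname{tr}\bar F_t=L$. Because $(\log\cosh)''\le1$, the KL divergence between the laws at $\theta$ and $\theta'$ is at most $\frac12(\theta-\theta')^\top\bar F_t(\theta-\theta')$.

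Start at $\theta_{k+1}=0$. The two signs are equally likely there, so the mean gradient vanishes and every iterate is zero. At zero, the Hessian is $\mathsf H_t$ and $\mathbb E[\nabla\ell\,s_t^\top]=S_t$. ∎

If the prescribed matrices do not depend on $t$, the label $t$ can be dropped from the records.

## B Detailed Theorem Derivations

### B.1 Determinant Inequality: Proof of Proposition 3.1

After dividing $A_t$ and $C_t$ by $\|A_t\|$, we may assume $\|A_t\|=1$. Let the columns of $V\in\mathbb R^{d\times r}$ be $r$ leading right singular vectors of $\mathcal C-\mathcal A$. Define

$$
X_t=A_t\cdots A_{k+1}V,\qquad E_t=C_t\cdots C_{k+1}V-X_t,
$$

with $X_k=V$ and $E_k=0$. Then $\|X_t\|\le1$, the singular values of $E_T$ are $\gamma_1,\dots,\gamma_r$, and

$$
E_t=A_tE_{t-1}+(C_t-A_t)(X_{t-1}+E_{t-1}).
\tag{9}
$$

**One step.** Let $K_t=I_r+c|E_t|$ and $Q=K_{t-1}^{-1}$. Then $0\prec Q\preceq I$ and $c|E_{t-1}|Q=I-Q$. For every $y\in\mathbb R^r$,

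$$
c\|(X_{t-1}+E_{t-1})Qy\|
\le c\|Qy\|+\|(I-Q)y\|
\le\sqrt{1+c^2}\,\|y\|.
\tag{10}
$$

The last step uses Cauchy–Schwarz and $Q^2+(I-Q)^2\preceq I$.

For any $d\times r$ matrix $E$, the matrices $|E|Q$ and $EQ$ have the same Gram matrix, and hence the same singular values. It follows that

$$
\operatorname{tr}(|E_t|Q)\le\|E_tQ\|_*,
\qquad
c\|E_{t-1}Q\|_*=\operatorname{tr}(I-Q).
$$

Multiply (9) on the right by $cQ$. The second term has $r$ columns, so by (F1) and (10) its nuclear norm is at most $\sqrt{1+c^2}\,\|C_t-A_t\|_{(r)}$. Therefore

$$
\operatorname{tr}(K_tQ)
\le\operatorname{tr}Q+\operatorname{tr}(I-Q)+r\sqrt{1+c^2}\,\rho_t
=r\big(1+\sqrt{1+c^2}\,\rho_t\big).
$$

The matrix $K_tQ$ is similar to $Q^{1/2}K_tQ^{1/2}$, so its eigenvalues are positive. The arithmetic–geometric mean inequality now gives

$$
\left(\frac{\det K_t}{\det K_{t-1}}\right)^{1/r}\le1+\sqrt{1+c^2}\,\rho_t.
$$

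Multiplying over $t$ proves (3).

**Consequences.** For $a\ge1$, Bernoulli's inequality gives $1+a\rho_t\le(1+\rho_t)^a$. Hence (3) implies

$$
\gamma_r\le\frac{(1+\Gamma)^{\sqrt{1+c^2}}-1}{c}.
\tag{11}
$$

Separately, (F1) and (F3) give

$$
\gamma_r\le1+\sigma_r(\mathcal C)\le1+\prod_t\frac{\|C_t\|_{(r)}}r\le1+\prod_t(1+\rho_t)=\Gamma+2.
$$

This is at most $2\Gamma$ when $\Gamma\ge2$. When $\Gamma\le2$, take $c=1$ in (11). The function $(1+\Gamma)^{\sqrt2}-1$ is convex, vanishes at $0$, and equals $3^{\sqrt2}-1<4$ at $2$. It is therefore at most $2\Gamma$ on $[0,2]$.

For small $\Gamma>0$, take $c=\Gamma^{-1/3}$ in (11) and use $1+\Gamma\le e^\Gamma$:

$$
\gamma_r\le\Gamma^{1/3}\Big(\exp\big(\Gamma^{2/3}\sqrt{1+\Gamma^{2/3}}\big)-1\Big)=\Gamma\big(1+O(\Gamma^{2/3})\big).
$$

Finally, when $r=1$, (9) gives $1+\|E_t\|\le(1+\rho_t)(1+\|E_{t-1}\|)$. Hence $\gamma_1\le\Gamma$. ∎

### B.2 Accumulated Spectral Gap: Proof of Theorem 3.2

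Lemma A.1 and (F1) give $\|C_t-A_t\|_{(r)}\le r\kappa_rw_t\|A_t\|$. Proposition 3.1 with $\rho_t=\kappa_rw_t$ yields the first two bounds in (4). The third follows by taking logarithms in (3) with $c=1$.

For the harmonic schedule, put $h=t-k$. Then $w_t=\eta_0/h+O(h^{-2})$, so

$$
W=\eta_0\log H+O(1),\qquad \log(1+\Gamma_r)=\eta_0\kappa_r\log H+O(1).
$$

If $\eta_0\Lambda<1$, then $(1-\eta_t\Lambda)^M\ge1-M\eta_t\Lambda\ge1-\eta_0\Lambda$. Thus $w_t\le\eta_0/(h(1-\eta_0\Lambda))$, and

$$
\log(1+\Gamma_r)\le\frac{\kappa W}r\le\frac{\eta_0\kappa(1+\log H)}{r(1-\eta_0\Lambda)}.
$$

This is (5). ∎

### B.3 Tightness: Proof of Theorem 3.3

Let $\Pi$ be the projection onto the first $r$ coordinates. Apply Lemma A.2 with $L=L_r$, $\mathsf H_t=\Lambda I$ and $S_t=-\kappa'\Pi$. This is allowed because $r\kappa'<G\sqrt{L_r}$. In (8) we have $\bar F_t=(L_r/r)\Pi$, which gives the stated properties of the score.

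By (7), $A_t=(1-\eta_t\Lambda)^MI$ and $R_t=\kappa'w_t\Pi$. Therefore

$$
\frac{\mathcal C-\mathcal A}{\prod_t\|A_t\|}=\Big(\prod_t(1+\kappa'w_t)-1\Big)\Pi.
$$

This proves the theorem. ∎

**The same example as a sampled run.** Let every minibatch be a uniformly random ordering of all $2r$ records. The marginals are correct and the operators are unchanged. Here $\nu_{t,r}=\kappa'$, so the exponents in both parts of Theorem 4.1 cannot be lowered under Assumption 2.

**A policy-gradient equality case.** Let $d=r$. Take a bandit with arms $x\in\{\pm e_1,\dots,\pm e_r\}$, unit rewards and policy $\pi_\theta(x)\propto e^{x^\top\theta}$. Without a baseline, the policy-gradient loss is $-\log\pi_\theta(x)$. The population run from zero stays at zero, where $\nabla\ell=-x$, $s_t=x$ and $\nabla^2\ell=I/r$. For $\eta_t<r$, Assumption 1 holds with $G=L_r=1$ and $\Lambda=1/r$. Then $R_t=\kappa_rw_tI$, so $\gamma_r=\Gamma_r$.

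**The inequality $\gamma_2\le\Gamma_2$ is false.** Take $d=r=2$, $M=1$, $\Lambda=0$, $\kappa=\sqrt3$ and $\eta_t=2\pi/H$, in the scalar case. Let $v(u)=(\cos u,\sin u)^\top$. By Lemma A.2, we can realize

$$
\mathsf H_t=0,\qquad S_t=-(1-1/H)\sqrt3\,v(u_t)v(u_t)^\top,\qquad u_t=2\pi(t-k)/H.
$$

Then $\mathcal A=I$. By convergence of Euler's method, $\mathcal C\to Y(2\pi)$ as $H\to\infty$, where $Y'=\sqrt3\,vv^\top Y$ and $Y(0)=I$. Differentiation confirms that

$$
Y(u)=e^{\sqrt3u/2}e^{uJ}e^{uN},
\qquad
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\qquad
N=\begin{pmatrix}\sqrt3/2&1\\-1&-\sqrt3/2\end{pmatrix}.
$$

Since $N^2=-I/4$, we get $Y(2\pi)=-e^{\sqrt3\pi}I$. Hence $\gamma_2\to e^{\sqrt3\pi}+1$, whereas $\Gamma_2\to e^{\sqrt3\pi}-1$.

### B.4 Approximate Rank: Proof of Corollary 3.4

In both cases $\kappa_r=\kappa r^{-1/p}$. If $\gamma_r>\varepsilon$, the last bound in (4) gives $\log(1+\varepsilon)<\sqrt2\,\kappa r^{-1/p}W$. This proves (6). For $Q$, take the singular value decomposition of $\mathcal C-\mathcal A$ truncated after $n(\varepsilon)$ terms.

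For the lower bound, fix $0<\beta<1$ and let $r=\lfloor(\beta\kappa W/\log(1+\varepsilon))^p\rfloor$, with $d\ge r$. As $H\to\infty$, we have $\kappa_r\to0$ and $\kappa_rW\ge\beta^{-1}\log(1+\varepsilon)$. The sum $\sum_tw_t^2$ stays bounded. Hence, for large $H$,

$$
\log(1+\Gamma_r)\ge\kappa_rW-\tfrac12\kappa_r^2\sum_tw_t^2>\log(1+\varepsilon).
$$

Theorem 3.3, with $\kappa'$ close to $\kappa_r$, gives a run with $n(\varepsilon)\ge r$. Now let $\beta\uparrow1$. ∎

### B.5 Exponent of Dominance: Proof of Theorem 3.5

By (F1), $\sigma_r(\mathcal C-\mathcal A)/\|\mathcal A\|$ and $\sigma_r(\mathcal C)/\|\mathcal A\|$ differ by at most one. The claimed exponent is positive, so it suffices to estimate the second ratio.

**Upper bound.** By (F3) and Lemma A.1,

$$
\sigma_r(\mathcal C)\le(1+\Gamma_r)\prod_{t,j}v_r(A_t^{(j)}),
\qquad
\|\mathcal A\|\ge|\det\mathcal A|^{1/d}=\prod_{t,j}v_d(A_t^{(j)}).
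$$

For each $A=A_t^{(j)}$, we have $v_r(A)\le1+\eta_t\Lambda$ and $v_d(A)\ge v_r(A)^{r/d}(1-\eta_t\Lambda)^{1-r/d}$. Therefore

$$
\frac{\sigma_r(\mathcal C)}{\|\mathcal A\|}
\le(1+\Gamma_r)\prod_t\left(\frac{1+\eta_t\Lambda}{1-\eta_t\Lambda}\right)^{M(1-r/d)}
=O\Big(H^{\eta_0(\kappa/r+2\Lambda(1-r/d))}\Big).
$$

**Lower bound.** Call $M\eta_t$ the *duration* of round $t$. Each duration is at most $\eta_0$, their squares have bounded sum, and their total is $\tau=\eta_0\log H+O(1)$. Take $H$ large and set $\kappa'=(1-1/\tau)\kappa/r$.

If $r=d$, use Theorem 3.3 with this $\kappa'$. There $\mathcal A$ is a multiple of $I$, and the ratio equals $\prod_t(1+\kappa'w_t)\ge e^{\kappa\tau/r-O(1)}$.

Now let $r<d$, and index coordinates modulo $d$. For $a=1,\dots,d$, let $\Pi_a$ be the projection onto $\mathcal V_a=\operatorname{span}(e_a,\dots,e_{a+r-1})$. Using Lemma A.2, we alternate $d$ growth phases with $d-1$ turning phases.

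*Growth phase $a$.* Set $\mathsf H_t=\Lambda(I-2\Pi_a)$ and $S_t=-\kappa'\Pi_a$. Then $C_t$ acts on $\mathcal V_a$ as a scalar that is at least $1+M\eta_t(\Lambda+\kappa')$. For $a<d$, end the phase as soon as its duration reaches $\tau/d$. The last growth phase takes all remaining rounds.

*Turning phase $a$.* Set $\mathsf H_t=0$ and $S_t=-\omega_tJ_a$, where $J_a=e_{a+r}e_a^\top-e_ae_{a+r}^\top$ and $0\le\omega_t\le\kappa/3$. Then $\|S_t\|_*<\kappa$, $A_t=I$ and $C_t=I+M\eta_t\omega_tJ_a$. In the plane spanned by $e_a$ and $e_{a+r}$, this is a rotation by $\arctan(M\eta_t\omega_t)$ times a factor of at least one. It is the identity on the orthogonal complement.

Take $\omega_t=\kappa/3$, reducing it in the final round of the phase so that the total angle is exactly $\pi/2$. Since $\arctan y\ge y/(1+y)$ for $y\ge0$, the phase has duration $O(1)$. It maps $\mathcal V_a$ onto $\mathcal V_{a+1}$ and shortens no vector.

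It follows that every growth phase has duration $\tau/d+O(1)$. Following the $r$-dimensional space $\mathcal V_1$ through all phases, and using $\log(1+y)\ge y-y^2/2$, gives

$$
\sigma_r(\mathcal C)\ge\exp\big((\Lambda+\kappa/r)\tau-O(1)\big).
$$

The matrix $\mathcal A$ is diagonal. Each coordinate expands in $r$ growth phases and contracts in the other $d-r$, so

$$
\|\mathcal A\|=\exp\big(\Lambda(2r/d-1)\tau+O(1)\big).
$$

Dividing the two estimates proves the lower bound. ∎

### B.6 Sampled Runs: Proof of Theorem 4.1

**Moments of one round.** The factorization (7) uses only the Hessian and step-size bounds, so it still holds. Each record contributes an outer product of nuclear norm at most $G\|s_t(x)\|$. Minkowski's inequality therefore gives

$$
\mathbb E_t\|R_t\|_*^2\le\kappa^2w_t^2.
\tag{12}
$$

Put $\bar R_t=-M\eta_tS_t$, so that $\|\bar R_t\|_*\le\kappa w_t$. We claim that

$$
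\|\mathbb E_tR_t-\bar R_t\|_*\le2\kappa\Lambda w_t^2.
\tag{13}
$$

First replace every inverse in (7) by $I$. The $j$-th inverse differs from $I$ by at most $(1-\eta_t\Lambda)^{-j}-1$ in norm, so the expected nuclear norm of the change is at most $\kappa(w_t-M\eta_t)$. This is at most $\kappa\Lambda w_t^2$, because

$$
M\eta_t\le w_t\le M\eta_t(1-\eta_t\Lambda)^{-M}=M\eta_t(1+\Lambda w_t).
$$

Next evaluate every gradient at $\theta_t$. Each gradient changes by at most $\Lambda M\eta_tG$, at a further expected cost of at most $\kappa\Lambda(M\eta_t)^2\le\kappa\Lambda w_t^2$. The resulting matrix has conditional mean $\bar R_t$, which proves (13).

**Part (a).** By (12), the variables $\|R_t\|_*-\mathbb E_t\|R_t\|_*$ are martingale differences with total variance at most $\kappa^2W_2$. Doob's maximal inequality shows that, with probability at least $1-\delta$,

$$
\sum_t\|R_t\|_*\le\kappa W+\kappa\sqrt{W_2/\delta}\qquad\text{for all }T.
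$$

On this event, apply Proposition 3.1 with $\rho_t=\|R_t\|_*/r$ for each $r$ and $T$. This gives the bound on $\gamma_r$. Inequality (3) with $c=1$ gives the bound on $n(\varepsilon)$.

**Part (b), step 1: splitting off a contraction.** Fix $r$ and write $N_t=N_{t,r}$, with $N_k=0$. Define

$$
m_t=\max\{\lambda_r(\operatorname{Sym}\bar R_t),0\},
\qquad
\Psi_t=(\operatorname{Sym}\bar R_t-m_tI)_+,
$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. Then

$$
m_t+\frac{\operatorname{tr}\Psi_t}r=N_t-N_{t-1}.
\tag{14}
$$

Subtracting $\Psi_t$ clips the eigenvalues of $\operatorname{Sym}\bar R_t$ at $m_t\ge0$ and leaves the antisymmetric part unchanged. Hence

$$
\operatorname{Sym}(\bar R_t-\Psi_t)\preceq m_tI,
\qquad
\|\bar R_t-\Psi_t\|_F\le\|\bar R_t\|_F\le\kappa w_t.
$$

It follows that $\|I+\bar R_t-\Psi_t\|^2\le1+2m_t+\kappa^2w_t^2\le e^{2u_t}$, where $u_t=m_t+\kappa^2w_t^2/2$. Set

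$$
\Omega_t=e^{-u_t}(I+\bar R_t-\Psi_t),
\qquad
D_t=e^{-u_t}(R_t-\bar R_t+\Psi_t).
$$

Then $I+R_t=e^{u_t}(\Omega_t+D_t)$ and $\|\Omega_t\|\le1$. By (12), $\mathbb E_t\|D_t\|_F^2\le4\kappa^2w_t^2$.

Let $\bar A_t=A_t/\|A_t\|$. Starting from $X_k=Y_k=I$, define

$$
X_t=\bar A_t\Omega_tX_{t-1},
\qquad
Y_t=\bar A_t(\Omega_t+D_t)Y_{t-1},
\qquad
E_t=Y_t-X_t.
$$

Then $\|X_t\|\le1$ and $E_t=\bar A_t(\Omega_tE_{t-1}+D_tY_{t-1})$. Also, $\mathcal C/\prod_t\|A_t\|=e^{\sum_tu_t}Y_T$. Two applications of (F1) give

$$
\gamma_r\le1+e^{\sum_tu_t}\big(1+\sigma_r(E_T)\big).
\tag{15}
$$

**Step 2: one step of the potential.** Let

$$
\Phi_c(E)=\tfrac12\log\det(I+c^2E^\top E),\qquad c_t=\frac1{1+N_t}.
$$

The function $\Phi_c(E)$ is nondecreasing in $c>0$, and it does not increase when $E$ is multiplied on the left by a contraction. Fix $t$, write $c=c_t\le1$, and put

$$
K=(I+c^2E_{t-1}^\top E_{t-1})^{-1/2},
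\qquad
U=cE_{t-1}K,
\qquad
Z=cY_{t-1}K=cX_{t-1}K+U.
$$

Since $K^2+U^\top U=I$, we have $\|U\|\le1$. Cauchy–Schwarz, as in (10), gives $\|Z\|\le\sqrt{1+c^2}$. Using $\log\det P\le\operatorname{tr}(P-I)$ for $P\succ0$, we obtain

$$
\begin{aligned}
\Phi_{c_t}(E_t)-\Phi_{c_{t-1}}(E_{t-1})
&\le\tfrac12\log\det\big(K^2+(\Omega_tU+D_tZ)^\top(\Omega_tU+D_tZ)\big)\\
&\le\tfrac12\big(\|\Omega_tU+D_tZ\|_F^2-\|U\|_F^2\big)\\
&\le\operatorname{tr}(D_tO_t)+\|D_t\|_F^2,
\end{aligned}
$$

where $O_t=ZU^\top\Omega_t^\top$ satisfies $\|O_t\|\le\sqrt{1+c_t^2}$.

Both $O_t$ and $u_t\ge0$ are determined before the rollouts of round $t$. Hence

$$
\zeta_t=e^{-u_t}\operatorname{tr}\big((R_t-\mathbb E_tR_t)O_t\big)
$$

is a martingale difference. By (12) and (F2), its conditional variance is at most $2\kappa^2w_t^2$. By (13) and (F2),

$$
\operatorname{tr}(D_tO_t)\le\big(1+\tfrac12c_t^2\big)\operatorname{tr}\Psi_t+3\kappa\Lambda w_t^2+\zeta_t.
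$$

**Step 3: summation.** By (14),

$$
\sum_tc_t^2\operatorname{tr}\Psi_t\le r\sum_t\frac{N_t-N_{t-1}}{(1+N_t)^2}\le r\int_0^\infty\frac{dy}{(1+y)^2}=r.
$$

Apply Doob's maximal inequality and Markov's inequality, each with failure probability $\delta/2$. With probability at least $1-\delta$, for all $T$,

$$
\sum_t\zeta_t\le2\kappa\sqrt{W_2/\delta}\le\tfrac12+2\kappa^2W_2/\delta,
\qquad
\sum_t\|D_t\|_F^2\le8\kappa^2W_2/\delta.
$$

On this event, summing step 2 from $E_k=0$ gives

$$
\Phi_{c_T}(E_T)\le\sum_t\operatorname{tr}\Psi_t+rK_0,
\qquad
K_0=1+3\kappa\Lambda W_2+10\kappa^2W_2/\delta.
$$

Since $(c_T\sigma_r(E_T))^r\le e^{\Phi_{c_T}(E_T)}$, we obtain

$$
\sigma_r(E_T)\le(1+N_T)\exp\Big(\frac1r\sum_t\operatorname{tr}\Psi_t+K_0\Big).
$$

Substituting into (15) and using (14) yields

$$
\gamma_r\le3(1+N_T)\exp\big(N_T+K_0+\tfrac12\kappa^2W_2\big)\le K_\delta(1+N_T)e^{N_T}.
$$

This proves part (b). ∎
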